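\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\W}{\mathbf{W}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\dto}{\xrightarrow{d}}

\title[Wilks' theorem for three-sample JEL]{A Short Proof of Wilks' Theorem
for Jackknife Empirical Likelihood with Multivariate Three-Sample U-Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the theorem of Garg, Mathew, Dewan and
Kattumannil that the jackknife empirical likelihood (JEL) ratio statistic of a
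multivariate three-sample U-statistic has a chi-square limit. The likelihood
ratio is squeezed between two explicit products, so that no Lagrange multiplier
or convex hull argument is needed. One count of overlapping index sets then
replaces both the U-statistic and its pseudo-values by independent variables.
The only limit theorems used are the weak law of large numbers and Lindeberg's
central limit theorem. The proof also shows that the assumption of comparable
sample sizes can be removed. As a consequence, JEL intervals for a difference of
volumes under ROC surfaces are asymptotically valid in unbalanced designs.

\medskip
\noindent\textbf{Keywords:} Jackknife empirical likelihood (JEL); U-statistics;
Wilks' theorem.
\end{abstract}

\maketitle

\section{\textbf{Introduction}}

Empirical likelihood (EL), due to \citet{owen88,owen90}, gives likelihood ratio
confidence regions without a parametric model. Its calibration rests on an
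analogue of Wilks' theorem. The usual proof shows that zero is inside the convex
hull of the centred data, introduces a Lagrange multiplier, bounds and expands
the multiplier, and finally expands the likelihood
\citep[Chapter~11]{owen01}.

For U-statistics, \citet{jing} proposed applying EL to jackknife pseudo-values,
and proved the chi-square limit for one and two samples. This jackknife
empirical likelihood (JEL) was carried over to $P(X<Y<Z)$ by \citet{pan}, to
differences of volumes under ROC surfaces by \citet{an}, and to vector
U-statistics by \citet{pengtan}. \citet{garg} obtained the limit for three
multivariate samples and kernels of any degree; an earlier version of their
paper also considers more samples. Their proof follows the multiplier route. It
also calls on the central limit theorem for multi-sample U-statistics, the
consistency of the jackknife variance estimator of \citet{arvesen}, and bounds
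on the maximum and the third moments of the pseudo-values.

The most economical earlier route that we know has two parts. First,
\citet[Lemma~5.2 and Theorem~6.1]{pengschick} condensed Owen's argument into a
deterministic lemma, which removes the convex hull hypothesis from a general
theorem of \citet{hjort}. They also observed that the conditions of that theorem
survive small perturbations in Euclidean norm, provided the sum is controlled.
Second, for one sample, \citet{pengtan} compared the pseudo-values with the
first-order terms of the Hoeffding decomposition. The lemma of Peng and Schick
still requires the convex hull argument and the analysis of the multiplier.

Our aim is to prove the theorem of \citet{garg} from first principles. We keep
the two-part plan just described, and reduce each part to an elementary
inequality. For the first part, one explicit weight vector bounds the likelihood
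ratio from below, the arithmetic--geometric mean inequality bounds it from
above, and the two bounds agree to second order (Lemma~\ref{lem:squeeze}). For
the second part, a single sum of covariances controls the U-statistic and all
its pseudo-values at once (Lemma~\ref{lem:count}). The three samples are treated
together, and no result about U-statistics, the jackknife or EL is assumed.

The ingredients are classical. The explicit weights are those of Euclidean
likelihood \citep[Chapter~3]{owen01}. The upper bound is weak duality, which
appears in the same form in, for instance, \citet[Lemma~A.9]{gao}. A different
proof of Owen's theorem, based on optimizing over the weights directly, is given
by \citet{duchi}. Projecting on single observations and sorting covariances by
overlap go back to \citet{hoeffding} and \citet{hajek}, and the partial sums
$B_l$ below are, up to centring and scale, the components of \citet{sen}. What
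we add is the short argument obtained by combining these ideas, and the removal
of the condition on the ratios of the sample sizes.

Section~\ref{sec:U} gives the projection inequality and states the theorem.
Section~\ref{sec:vus} applies it to volumes under ROC surfaces, and
Section~\ref{sec:end} concludes. The pseudo-values are computed in Appendix~A
and the theorem is proved in Appendix~B.

\section{\textbf{Three sample multivariate U-statistics}}\label{sec:U}

Consider three independent random samples of $q$-dimensional vectors, of sizes
$n_1,n_2,n_3$, from three fixed distributions. Put $n=n_1+n_2+n_3$ and
$n_*=\min\{n_1,n_2,n_3\}$. List the observations, one sample after another, as
$\W_1,\dots,\W_n$, and let $S_r$ be the set of indices of sample $r$.

Let $h$ be a fixed real measurable kernel with $m_r\ge1$ arguments from sample
$r$, symmetric in the arguments from each sample, and with $Eh^2<\infty$. Put
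$m=m_1+m_2+m_3$, and assume $n_r\ge m_r$ and $n>m$. Define
\[
 \cI=\bigl\{I\subset\{1,\dots,n\}: |I\cap S_r|=m_r,\ r=1,2,3\bigr\},
 \qquad N=|\cI|.
\]
For $I\in\cI$, let $h_I$ be the value of $h$ at $(\W_l)_{l\in I}$. The parameter
and its U-statistic are
\[
 \theta=Eh_I,\qquad U=\frac1N\sum_I h_I .
\]
Throughout, $I$ and $J$ range over $\cI$, and $l$ ranges over $1,\dots,n$. An
index $l\in S_r$ belongs to a proportion $\pi_l=m_r/n_r$ of the sets in $\cI$.

\subsection{Three sample multivariate U-statistics: projection}

By symmetry, the variable $g_l=E(h_I\mid \W_l)-\theta$ is the same for every $I$
containing $l$. For $l\in S_r$, write $\sigma_r^2=Eg_l^2$. The numbers
$\sigma_1^2,\sigma_2^2,\sigma_3^2$ are denoted by
$\sigma_{100}^2,\sigma_{010}^2,\sigma_{001}^2$ in \citet{garg}. Define
\[
 B_l=\frac1N\sum_{I\ni l}(h_I-\theta),\qquad
 \xi_l=\pi_l g_l,\qquad
 \sigma^2=\sum_l E\xi_l^2=\sum_{r=1}^3\frac{m_r^2\sigma_r^2}{n_r}.
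\]
The $\xi_l$ are independent and centred. The next lemma says that their sum
approximates $U-\theta$, and that individually they approximate the $B_l$.

\begin{lemma}\label{lem:count}
Both $E\bigl(U-\theta-\sum_l\xi_l\bigr)^2$ and $\sum_l E(B_l-\xi_l)^2$ are at
most $m^5\Var(h)/n_*^2$.
\end{lemma}

\begin{proof}
Let $c_{IJ}=\operatorname{Cov}(h_I,h_J)$. Since
$E(U-\theta\mid\W_l)=E(B_l\mid\W_l)=\xi_l$, we have
$E[(U-\theta)\xi_l]=E[B_l\xi_l]=E\xi_l^2$. Expanding the squares, we see that
the two quantities in the lemma equal
\[
 \frac1{N^2}\sum_{I,J}c_{IJ}-\sigma^2
 \qquad\text{and}\qquad
 \frac1{N^2}\sum_{I,J}|I\cap J|\,c_{IJ}-\sigma^2 .
\]
As $c_{IJ}=0$ for disjoint $I$ and $J$, it is enough to show that
\begin{equation}\label{eq:count}
 \frac1{N^2}\sum_{I,J}|I\cap J|\,|c_{IJ}|
 \le\sigma^2+\frac{m^5\Var(h)}{n_*^2}.
\end{equation}

If $I\cap J=\{l\}$, then $h_I$ and $h_J$ are independent given $\W_l$, so
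$c_{IJ}=Eg_l^2$. For each $l$ there are at most $(\pi_lN)^2$ such pairs
$(I,J)$. Together they contribute at most $\sum_l\pi_l^2Eg_l^2=\sigma^2$.

Two given distinct indices $l,l'$ both lie in a proportion at most
$\pi_l\pi_{l'}\le m^2/n_*^2$ of the sets $J$. (For indices in the same sample,
use $(m_r-1)/(n_r-1)\le m_r/n_r$.) Each $I$ contains fewer than $m^2$ pairs of
indices, so a proportion at most $m^4/n_*^2$ of the pairs $(I,J)$ have
$|I\cap J|\ge2$. For each of these, $|I\cap J|\,|c_{IJ}|\le m\Var(h)$. This
proves \eqref{eq:count}.
\end{proof}

\subsection{Three sample multivariate U-statistics: JEL}

We recall the construction of \citet{garg}. Regard $U$ as a U-statistic of
degree $m$ in the pooled sample, with kernel equal to $\binom nm N^{-1}h_I$ on
the sets $I\in\cI$ and to zero on all other $m$-sets. The statistic with $\W_l$
deleted and the corresponding pseudo-value are
\begin{equation}\label{eq:def}
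 U^{(-l)}=\binom{n-1}{m}^{-1}\binom nm\frac1N\sum_{I\not\ni l}h_I,
 \qquad V_l=nU-(n-1)U^{(-l)} .
\end{equation}
A two-line calculation, given in Appendix~A, yields
\begin{align}
 EV_l&=\frac{n\theta}{n-m}\bigl\{(n-1)\pi_l-(m-1)\bigr\},\label{eq:EV}\\
 V_l-EV_l&=\frac{n(n-1)}{n-m}
   \Bigl\{B_l-\frac{m-1}{n-1}(U-\theta)\Bigr\}.\label{eq:V}
\end{align}

For $x\in\mathbb R^n$, let
\[
 \cR(x)=\max\Bigl\{\prod_l np_l:\ p_l\ge0,\ \sum_l p_l=1,\
 \sum_l p_lx_l=0\Bigr\},
\]
with $\cR(x)=0$ if no weights are feasible. The JEL ratio is
\[
 R(\theta)=\cR(V_1-EV_1,\dots,V_n-EV_n).
\]
The following theorem is proved in Appendix~B.

\begin{theorem}\label{thm:main}
Suppose that $Eh^2<\infty$ and $\sigma_1^2,\sigma_2^2,\sigma_3^2>0$. Then, along
any sequence of sample sizes with $n_*\to\infty$,
\[
 -2\log R(\theta)\dto\chi^2_1 .
\]
\end{theorem}

\begin{remark}
\citet{garg} make the same assumptions on $h$, let $n\to\infty$, and require in
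addition that $n_1/n_2$ and $n_2/n_3$ stay bounded away from $0$ and $\infty$.
These conditions force $n_*\to\infty$, so Theorem~\ref{thm:main} contains their
theorem.
\end{remark}

\section{\textbf{Application: Volumes under ROC surfaces}}\label{sec:vus}

Let $(X_1,X_2)$, $(Y_1,Y_2)$ and $(Z_1,Z_2)$ be the values of two markers on
independent subjects from three ordered classes. The markers can be compared
through the difference of their volumes under the ROC surface,
\[
 \theta_V=P(X_1<Y_1<Z_1)-P(X_2<Y_2<Z_2),
\]
as in \citet{an} and \citet{garg}. This is the mean of the bounded kernel
\[
 h=\mathbf 1\{X_1<Y_1<Z_1\}-\mathbf 1\{X_2<Y_2<Z_2\},
\]
of degree $(1,1,1)$. Let $R(t)$ be the JEL ratio with $t$ in place of $\theta$
in \eqref{eq:EV}, and let $\chi^2_{1,1-\alpha}$ be the $(1-\alpha)$-quantile of
$\chi_1^2$. If the three variances $\sigma_r^2$ are positive,
Theorem~\ref{thm:main} shows that
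\[
 \bigl\{t:\ -2\log R(t)\le\chi^2_{1,1-\alpha}\bigr\}
\]
covers $\theta_V$ with probability tending to $1-\alpha$ as the smallest class
grows. This holds even when one class is of smaller order than the others, as
may happen with a rare stage of a disease. The statistic is the one used by
\citet{garg}, to whom we refer for simulations and a data analysis.

\section{\textbf{Concluding remarks}}\label{sec:end}

The chi-square limit follows from a count of overlaps, two explicit bounds on
the likelihood ratio, and standard facts on independent variables. Asymptotic
normality of $U$ and feasibility of the likelihood constraint are obtained along
the way.

Two extensions need no further work. First, the proof uses neither the number of
samples nor the space in which the observations lie. It therefore applies to any
fixed number of samples in arbitrary measurable spaces. Second, positivity of
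all the $\sigma_r^2$ can be weakened to $n_*\sigma\to\infty$. Indeed, this is
the property used in \eqref{eq:scale}, and a sample with $\sigma_r=0$ has
$\xi_l=0$ and can be left out of Lemma~\ref{lem:indep}. In particular, for
comparable sample sizes, one positive $\sigma_r^2$ is enough.

\appendix

\section{\textbf{Computing $V_l$ and $EV_l$}}

We have $\binom nm/\binom{n-1}m=n/(n-m)$ and
$N^{-1}\sum_{I\not\ni l}h_I=U-B_l-\pi_l\theta$. Hence \eqref{eq:def} gives
\[
 V_l=nU-\frac{n(n-1)}{n-m}\,(U-B_l-\pi_l\theta)
    =\frac{n(n-1)}{n-m}\Bigl\{B_l+\pi_l\theta-\frac{m-1}{n-1}\,U\Bigr\}.
\]
Since $EB_l=0$ and $EU=\theta$, both \eqref{eq:EV} and \eqref{eq:V} follow.

\section{\textbf{Proof of Theorem \ref{thm:main}}}

We need two more lemmas. The first involves no probability.

\begin{lemma}\label{lem:squeeze}
For a nonzero $x\in\mathbb R^n$, put
\[
 T=\sum_l x_l,\qquad Q=\sum_l x_l^2,\qquad
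 z=\frac{T^2}{Q},\qquad \delta=\frac{|T|}{Q}\max_l|x_l| .
\]
If $\delta\le1/2$, then $\cR(x)>0$ and $|-2\log\cR(x)-z|\le2\delta z$.
\end{lemma}

\begin{proof}
Let $u_l=Tx_l/Q$. Then $|u_l|\le\delta$ and $\sum_l u_l=\sum_l u_l^2=z$; in
particular $z\le n/2$. We claim that
\begin{equation}\label{eq:squeeze}
 e^{z}\prod_l(1-u_l)\ \le\ \cR(x)\ \le\ \prod_l(1+u_l)^{-1}.
\end{equation}
For the lower bound, take $p_l=(1-u_l)/(n-z)$. These weights are positive and
sum to one. They are feasible because $\sum_l(1-u_l)x_l=T-T=0$, and
\[
 \prod_l np_l=(1-z/n)^{-n}\prod_l(1-u_l)\ge e^z\prod_l(1-u_l).
\]
For the upper bound, any feasible weights satisfy $\sum_l p_l(1+u_l)=1$. The
arithmetic--geometric mean inequality then gives $\prod_l np_l(1+u_l)\le1$.

Now take logarithms in \eqref{eq:squeeze}. We have
$|\log(1+u)-u+u^2/2|\le|u|^3$ for $|u|\le1/2$, and
$\sum_l|u_l|^3\le\delta z$. Therefore
\[
 \frac z2-\delta z\le\sum_l\log(1+u_l)\le-\log\cR(x)
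 \le-z-\sum_l\log(1-u_l)\le\frac z2+\delta z. \qedhere
\]
\end{proof}

The second lemma collects the standard facts that we need about independent
variables. We use Lindeberg's theorem \citep[Theorem~27.2]{billingsley}: if each
row of a triangular array consists of independent centred variables $y_l$ with
$\sum_l Ey_l^2=1$, and
\[
 L(\varepsilon)=\sum_l E\bigl[y_l^2\,\mathbf 1\{|y_l|>\varepsilon\}\bigr]\to0
 \quad\text{for every }\varepsilon>0,
\]
then $\sum_l y_l\dto N(0,1)$.

\begin{lemma}\label{lem:indep}
Under the conditions of Theorem~\ref{thm:main}, the variables
$y_l=\xi_l/\sigma$ satisfy
\[
 \sum_l y_l\dto N(0,1),\qquad \sum_l y_l^2\pto1,\qquad \max_l|y_l|\pto0 .
\]
\end{lemma}

\begin{proof}
For $l\in S_r$, write $y_l=a_r\eta_l/\sqrt{n_r}$, where $\eta_l=g_l/\sigma_r$
and $a_r=m_r\sigma_r/(\sigma\sqrt{n_r})$. Then $\sum_r a_r^2=1$. Within each
sample, the $\eta_l$ are i.i.d.\ with mean zero and variance one, and their law
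does not depend on the sample sizes. So $\sum_l y_l^2$ is a convex combination
of the three averages $n_r^{-1}\sum_{l\in S_r}\eta_l^2$, each of which tends to
one in probability by the weak law of large numbers. Moreover,
\[
 L(\varepsilon)\le
 \max_l E\bigl[\eta_l^2\,\mathbf 1\{|\eta_l|>\varepsilon\sqrt{n_*}\}\bigr]\to0
\]
by dominated convergence, since only three laws occur. This gives the normal
limit, and also
$P(\max_l|y_l|>\varepsilon)\le L(\varepsilon)/\varepsilon^2\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Multiplying a vector by a positive constant does not change $\cR$. By
\eqref{eq:V}, therefore, $R(\theta)=\cR(x)$, where
\[
 x_l=\frac{B_l}{\sigma}-\frac{m-1}{n-1}\,D,\qquad D=\frac{U-\theta}{\sigma}.
\]
Write $\|\cdot\|$ for the Euclidean norm, $B=(B_l)$ and $y=(y_l)$. Keeping only
the term of $\sigma^2$ that belongs to the smallest sample, we get
\begin{equation}\label{eq:scale}
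 n_*^2\sigma^2\ge n_*\min_r\sigma_r^2\to\infty .
\end{equation}
Hence Lemma~\ref{lem:count} and Markov's inequality give $D-\sum_l y_l\pto0$ and
$\|B/\sigma-y\|\pto0$. By Lemma~\ref{lem:indep}, $D\dto N(0,1)$, and
consequently
\[
 \|x-y\|\le\|B/\sigma-y\|+\frac{(m-1)\sqrt n}{n-1}\,|D|\pto0 .
\]
Lemma~\ref{lem:indep} and the triangle inequality now give
\[
 Q=\|x\|^2\pto1,\qquad \max_l|x_l|\le\max_l|y_l|+\|x-y\|\pto0 .
\]
Each $I$ has $m$ elements, so $\sum_l B_l=m(U-\theta)$ and
\[
 T=\sum_l x_l=\frac{n-m}{n-1}\,D\dto N(0,1).
\]
Thus, in the notation of Lemma~\ref{lem:squeeze}, $z\dto\chi_1^2$ and
$\delta\pto0$. With probability tending to one that lemma applies, and
\[
 |-2\log R(\theta)-z|\le2\delta z\pto0 .
\]
The theorem follows by Slutsky's lemma.
\end{proof}

\end{document}
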